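# Constant Regret Bound for Perturbation Based Exploration in Unichain MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A perturbation method explores by solving a randomly modified copy of its estimated model. For unichain MDPs with $S$ states, $A$ actions, hitting time $T_M$, condition number $\kappa_M$ and gap $\epsilon_M$, Xu and Tewari gave such a method with regret $O(AS^5T_M\kappa_M^2\log(SAT/\rho)/\epsilon_M^2)$ at confidence $1-\rho$. We give a perturbation algorithm whose regret over the entire infinite horizon is $\tilde O(T_M\kappa_M(A+\kappa_M)/\epsilon_M)$, plus a term that depends on the gap only logarithmically. The bound does not grow with $T$, and its leading term has no factor of $S$. A second mode of the algorithm has leading term $\tilde O(SAH/\epsilon_M)$, where $H$ is one plus the bias span. A lower bound shows that the better of the two leading terms is minimax optimal, up to logarithms, whenever $T_M\ge S^2$ or $\kappa_M\le\min\{A,\sqrt{T_M}\}$.

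## 1 Introduction

A learner in an unknown Markov decision process (MDP) must try suboptimal actions in order to rule them out. When the best policy is separated from the others by a gap $\epsilon_M$, the cost of doing so can be far below $\sqrt T$. We ask how this cost depends on the size and connectivity of the MDP.

Most answers rely on optimism. Auer and Ortner (2007) obtained regret of order $AS^5T_M\kappa_M^2\log T/\epsilon_M^2$ for unichain MDPs. Jaksch et al. (2010) obtained the leading term $D^2S^2A\log T/\epsilon_M$, where $D\le T_M$ is the diameter. The asymptotically optimal coefficient of $\log T$ is known for ergodic MDPs (Burnetas and Katehakis, 1997) and for communicating MDPs (Boone and Maillard, 2025; Boone, 2025). Those results fix the MDP and let $T\to\infty$, so they do not determine the finite-time dependence on its parameters. Without a gap, the minimax rate $\tilde O(\sqrt{SAHT})$ is attained by Boone and Zhang (2024) and Zamir et al. (2026).

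Perturbation algorithms are optimistic only with some probability. Russo (2019) and Xiong et al. (2022) analyze them in episodic MDPs. Xu and Tewari (2019), building on Agrawal and Jia (2017), analyze one in unichain MDPs and obtain the same polynomial as Auer and Ortner.

Our main contribution is a perturbation algorithm that improves this bound from
$$\frac{AS^5T_M\kappa_M^2\log(SAT/\rho)}{\epsilon_M^2}\qquad\text{to}\qquad \tilde O\Big(\frac{\min\{T_M\kappa_M(A+\kappa_M),\ SAH\}}{\epsilon_M}+AS^3T_M\kappa_M^2\Big),$$
where the hidden logarithms do not involve $T$. This form assumes that $T_M$ and $\kappa_M$ are known up to constant factors. Either entry of the minimum is also attainable from an upper bound on $T_M$ alone, with a larger additive term.

Since $H\le D+1$, the second entry improves the leading term of Jaksch et al. by a factor of order $DS$. The first entry can be smaller still. For example, let $\kappa_M=O(1)$ and let $D$ and $T_M$ be of order $S$. The leading terms of Xu and Tewari and of Jaksch et al. are then $AS^6/\epsilon_M^2$ and $AS^4/\epsilon_M$. Even a bound of the form $DSA/\epsilon_M$ would give $AS^2/\epsilon_M$. Our leading term is $AS/\epsilon_M$, and we prove that it is optimal.

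## 2 Background on RL

**RL problem.** The MDP $M$ has $S\ge2$ states and $A\ge2$ actions. Playing a pair $x=(s,a)$ produces a reward in $[0,1]$ with mean $r(x)$ and a next state with law $P(\cdot\mid x)$. Both laws are unknown. For a function $f$ on states, $Pf(x)$ and $\operatorname{Var}_{P,x}f$ denote its mean and variance under $P(\cdot\mid x)$, and $\operatorname{sp}(f)=\max f-\min f$.

A policy maps states to actions. Following Xu and Tewari, we call $M$ *unichain* if every policy induces an irreducible chain. Periodic chains are allowed. Let $d_\pi$ be the stationary law of $\pi$, and let $\mu_\pi(s,a)=d_\pi(s)\mathbb 1\{a=\pi(s)\}$. The average reward is $\lambda(\pi)=\langle\mu_\pi,r\rangle$, with maximum $\lambda^*=\lambda(\pi^*)$.

The optimality equation $\lambda^*+h^*(s)=\max_a\{r(s,a)+Ph^*(s,a)\}$ has a solution $h^*$, unique up to an additive constant (Puterman, 1994, Chapter 8). Put
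$$H=1+\operatorname{sp}(h^*),\qquad \Delta(s,a)=\lambda^*+h^*(s)-r(s,a)-Ph^*(s,a)\in[0,H].$$
The loss of a policy is $G(\pi):=\lambda^*-\lambda(\pi)=\langle\mu_\pi,\Delta\rangle$. If $x_t$ is the pair played at time $t$, the regret is
$$R_T=\sum_{t=1}^T\Delta(x_t).$$

This is the usual pseudo-regret. By telescoping, it differs from $\sum_{t\le T}(\lambda^*-r_t)$ by a martingale and a term of size at most $H$. Xu and Tewari state their theorem for the latter sum. That sum generally fluctuates on the scale $\sqrt T$ even under $\pi^*$, so the martingale has to be removed in any high-probability bound of logarithmic size.

**Definition 2.1.** Let $m_\pi(z,y)$ be the mean time to reach $y$ from $z$ under $\pi$, with $m_\pi(y,y)=0$. The hitting time $T_M$ is the largest of all passage times $m_\pi(z,y)$ and all return times $1/d_\pi(y)$. The condition number is $\kappa_M=\frac12\max_{\pi,z,y}d_\pi(y)m_\pi(z,y)$.

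**Definition 2.2.** The gap is $\epsilon_M=\min_{\pi\ne\pi^*}G(\pi)$. We assume $\epsilon_M>0$. The pairs $x_s^*=(s,\pi^*(s))$ are called optimal, and all other pairs suboptimal.

## 3 Algorithm

As in Xu and Tewari (2019), episodes have a fixed length and each one solves a single perturbed MDP. We perturb the rewards, using one scalar draw for all pairs, as in Vaswani et al. (2020) and Xiong et al. (2022).

The new ingredient is a *cap*, equal to half the number of visits to the least visited state. A pair that has reached the cap is estimated from exactly that many samples and is not perturbed. This resembles the treatment of known pairs in R-max (Brafman and Tennenholtz, 2002), and here it serves two purposes. An optimal pair is perturbed only if suboptimal actions were played more often than it at its state. Also, the errors of the unperturbed pairs share one sample size, which lets us prove that they cancel along trajectories.

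The inputs are $\rho\in(0,1)$, a bound $\tau\ge T_M$, and a number $K$ with
$$\min\{T_M,2S\kappa_M\}\le K\le\tau .$$
The choice $K=\tau$ is always allowed. Let $L_n=\log(2SAn/\rho)$, so that $L_n/n$ is decreasing. Let $n_0$ be the least positive integer $n$ with $n\ge c_2SK^2L_n$. Here $c_1$ (used below) and $c_2$ are absolute constants. We take $c_1$ sufficiently large, and then $c_2$ sufficiently large given $c_1$. The counts before episode $k$ are $N_k(x)$ and $N_k(s)=\sum_aN_k(s,a)$.

**Algorithm 1** Capped perturbation

*Input:* the data, scales $\sigma(x)$, and a cap $q_k\le\infty$.

1. Compute the empirical mean reward $\hat r_k(x)$ and transition law $\hat P_k(\cdot\mid x)$ from the first $\min\{N_k(x),q_k\}$ samples of $x$.
2. With $n=N_k(x)$, set
$$b_k(x)=c_1\Big(\sigma(x)\sqrt{L_n/n}+SK^2L_n/n\Big)\,\mathbb 1\{n<q_k\}.$$
3. Draw $Z_k$ uniformly from $[-3,3]$.

*Output:* the MDP $\tilde M_k$ with transitions $\hat P_k$ and rewards $\hat r_k+Z_kb_k$.

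**Algorithm 2** Capped perturbation for reinforcement learning (CPRL)

Every episode lasts $\ell=\lceil2\tau\rceil$ steps.

1. *Warm-up.* Run episodes in which each step plays a least played action of the current state, until every pair has $n_0$ samples.
2. *Calibration.* Build $(\hat P_0,\hat r_0)$ from the first $n_0$ samples of each pair. Let $h_0$ solve its optimality equation, and take $h_0=0$ if there is no solution. Set $\hat H=1+\operatorname{sp}(h_0)$ and $\sigma^2(x)=\hat H+\operatorname{Var}_{\hat P_0,x}h_0$. Choose the *capped* or the *uncapped* mode, by any rule.
3. *Each later episode $k$.* Set $q_k=\lfloor\frac12\min_sN_k(s)\rfloor$ in the capped mode, and $q_k=\infty$ in the uncapped mode. Draw $\tilde M_k$ from Algorithm 1 and follow an optimal policy of $\tilde M_k$.

## 4 Main results

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. Put
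$$L=\log\frac{SA\tau}{\epsilon_M\rho},\qquad \iota=\log\frac{S\tau L}{\epsilon_M}.$$

**Theorem 4.1.** *For every unichain $M$ with $\epsilon_M>0$ and every initial state, with probability at least $1-\rho$, CPRL satisfies*
$$\sup_{T\ge1}R_T\le C\Big(\frac{\Gamma}{\epsilon_M}+SA\tau K^2\Big)\iota^2L,\qquad 
\Gamma=\begin{cases}T_M\kappa_M(A+\kappa_M)&\text{in the capped mode,}\\ SAH&\text{in the uncapped mode.}\end{cases}\tag{1}$$

Suppose that a bound $\kappa\ge\kappa_M$ is also available. Take $K=\min\{\tau,2S\kappa\}$, and use the capped mode exactly when $\tau\kappa(A+\kappa)\le SA\hat H$. Lemmas 4.3 and 4.5 below then give
$$\Gamma\le C\min\{\tau\kappa(A+\kappa),SAH\}\le C\min\{\tau\kappa(A+\kappa),\ AS\tau,\ AS^2\kappa\},\tag{2}$$
and $SA\tau K^2\le4AS^3\tau\kappa^2$. This is the bound stated in the introduction. Taking $\rho=1/T$ bounds $\mathbb E\sum_{t\le T}(\lambda^*-r_t)$ by the resulting high-probability bound plus $2H$.

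**Theorem 4.2.** *Let $S\ge3$, $A\ge2$, $\tau\ge30S$, $\kappa\ge10$, $0<\epsilon\le1/(32S)$ and $\rho\le1/16$. Suppose an algorithm has $\sup_TR_T\le B$ with probability at least $1-\rho$ on every unichain MDP of this size with $T_M\le\tau$, $\kappa_M\le\kappa$ and $\epsilon_M\ge\epsilon$. Then*
$$B\ge c\,\frac{A\min\{\tau\kappa,\ S\tau,\ S^2\kappa,\ \tau^{3/2}\}}{\epsilon}\log\frac1\rho .$$

The coefficient here matches (2) when $\tau\ge S^2$, and also when $\kappa=O(\min\{A,\sqrt\tau\})$.

### 4.1 Proof of Theorem 4.1

We first compare the perturbed and true average rewards of every policy. This bounds the regret of an episode by the perturbations met during it, and we then sum over episodes. In this proof and in Appendices A–D, we write $\epsilon=\epsilon_M$ and $\kappa=\kappa_M$.

**Gaps and variances.** Let $\delta$ be the smallest value of $\Delta$ on a suboptimal pair, and let
$$V(x)=H+2\operatorname{Var}_{P,x}h^*\in[H,2H^2].$$
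The next lemma is proved in Appendix A.

**Lemma 4.3.**

*(a) Under a policy $\pi$, from any initial state, the expected number of visits to $y$ in $t$ steps differs from $t\,d_\pi(y)$ by at most $\min\{2\kappa,T_Md_\pi(y)\}$.*

*(b) We have $\kappa\ge1/4$, $S\le T_M$, $K\ge1$, $H\le2K$, $d_{\pi^*}\le4\kappa/H$, and $\delta\ge\max\{\epsilon,\epsilon H/(4\kappa)\}$.*

*(c) We have $\langle\mu_\pi,V\rangle\le5H$ for every $\pi$, and $\sum_xV(x)\le5AT_MH$.*

A large span increases the variances, but by (b) it also increases the gaps. The two effects cancel:
$$\sum_xV(x)/\delta\le20AT_M\kappa/\epsilon.\tag{3}$$

**Confidence events.** Give each pair an independent i.i.d. sequence of samples, whose $n$-th element is revealed at the $n$-th play of that pair. Let $\hat r^{(n)},\hat P^{(n)}$ be the estimates from the first $n$ elements, whether revealed or not. Define
$$\xi_n=\hat r^{(n)}-r+(\hat P^{(n)}-P)h^*,\qquad\xi_\infty=0 .$$
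Each $\xi_n(x)$ is an average of $n$ independent centered variables, bounded by $H$ and with variance at most $V(x)$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
$$\mathbb E\,e^{\zeta\xi_n(x)}\le e^{\zeta^2V(x)/n}\qquad(|\zeta|\le n/H).\tag{4}$$

Let $E_1$ be the event that, for all $x$ and all $n\ge n_0$,
$$|\xi_n(x)|\le4\sqrt{\frac{V(x)L_n}n},\qquad \sum_y\Big(\sqrt{\hat P^{(n)}(y\mid x)}-\sqrt{P(y\mid x)}\Big)^2\le\frac{4SL_n}n .$$
Let $E_2$ be the event that, for all $n\ge n_0$, every state is visited at least $n$ times in the first $24T_Mn$ steps. Two more events, $E_3$ and $E_4$, appear below. We work on the intersection of all four, and bound the failure probability at the end.

Fix $\theta=10^{-5}$. For $n\ge n_0$, define the deterministic quantity
$$\bar b(x,n)=c_1\Big(4\sqrt{V(x)L_n/n}+SK^2L_n/n\Big).$$
It decreases in $n$, and it is at most $1$ when $c_2$ is large. Let $n^*$ be the least $n\ge n_0$ with $\max_x\bar b(x,n)\le\theta\epsilon$. Then $n_0\le CSK^2L$ and $n^*\le CSK^2L/\epsilon^2$. In particular, $\log n^*\le C\iota$, and $L_n\le CL$ for $n\le n^*$.

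**Perturbation bound for average reward.** We use three lemmas, proved in Appendices B–D. The first is a Bernstein-type counterpart of the Markov chain bounds compared by Cho and Meyer (2001).

**Lemma 4.4.** *Suppose $\sum_y\big(\sqrt{\hat P(y\mid x)}-\sqrt{P(y\mid x)}\big)^2\le w(x)\le1/(1000K)$ for all $x$. Let $\hat\mu$ be any stationary law on pairs of a policy $\pi$ under $\hat P$, and let $u=K\langle\mu_\pi,w\rangle$. Then, for every $\psi$ with values in $[0,1]$,*
$$|\langle\hat\mu-\mu_\pi,\psi\rangle|\le12\sqrt{u\langle\mu_\pi,\psi\rangle}+36u .$$

On $E_1$, the hypothesis holds for every model built by the algorithm. The right side is below $1/2$, so two stationary laws cannot have disjoint supports. Each policy therefore has a single recurrent class in such a model. Hence its average reward does not depend on the initial state, and the optimality equation is solvable (Puterman, 1994, Section 8.4).

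For signed $\psi$, apply the lemma to the positive and negative parts of $\psi/\|\psi\|_\infty$. The AM–GM inequality gives both
$$|\langle\hat\mu-\mu_\pi,\psi\rangle|\le\tfrac1{16}\langle\mu_\pi,|\psi|\rangle+C\|\psi\|_\infty u\quad\text{and}\quad |\langle\hat\mu-\mu_\pi,\psi\rangle|\le C(\|\psi\|_\infty^2+u).\tag{5}$$

**Lemma 4.5.** *On $E_1$, we have $H/2\le\hat H\le2H$ and $\sqrt{V(x)}/6\le\sigma(x)\le4\sqrt{V(x)}$. In particular, $b_k(x)\le\bar b(x,N_k(x))$.*

The third lemma is the key step. A policy with small loss follows $\pi^*$ for long stretches, and the errors along each stretch cancel. This gives a bound for all $A^S$ policies without a union bound over them.

**Lemma 4.6.** *There is an event $E_3$ of probability at least $1-\rho/8$ such that, on $E_1\cap E_3$, for all $n_0\le q\le n^*$ and all policies $\pi$,*
$$|\langle\mu_\pi,\xi_q\rangle|\le\frac{G(\pi)}4+\theta\epsilon+\frac{C\kappa^2\iota L}{\epsilon q}.$$

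Now fix an episode after the warm-up, and drop its index. Let $\tilde\lambda_Z(\pi)$ be the average reward of $\pi$ in the perturbed MDP with draw $Z$, and let $B(\pi)=\langle\mu_\pi,b\rangle$.

**Lemma 4.7.** *For all $\pi$ and all $|Z|\le3$,*
$$|\tilde\lambda_Z(\pi)-\lambda(\pi)-ZB(\pi)|\le\tfrac12G(\pi)+B(\pi)+\theta\epsilon+e(q),$$
*where $e(q)=C(\kappa^2\iota/\epsilon+SK^2)\,(L/q)\,\mathbb 1\{q\le n^*\}$.*

*Proof.* Let $n(x)=\min\{N(x),q\}$, which is at least $n_0$ because $A\ge2$. Write $\xi(x)=\xi_{n(x)}(x)$ and $w(x)=4SL_{n(x)}/n(x)$. Let $\hat\mu$ be the stationary law of $\pi$ under $\hat P$. Stationarity gives $\langle\hat\mu,\hat r\rangle=\lambda^*+\langle\hat\mu,\xi-\Delta\rangle$. With $\psi=-\Delta+Zb+\xi-\xi_q$, it follows that
$$\tilde\lambda_Z(\pi)-\lambda(\pi)-ZB(\pi)=\langle\hat\mu-\mu_\pi,\psi\rangle+\langle\hat\mu-\mu_\pi,\xi_q\rangle+\langle\mu_\pi,\xi-\xi_q\rangle+\langle\mu_\pi,\xi_q\rangle .$$

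The difference $\xi-\xi_q$ vanishes where $N(x)\ge q$. Elsewhere, $E_1$ and Lemma 4.5 give $|\xi-\xi_q|\le b/4$ once $c_1\ge192$. Thus $|\psi|\le\Delta+4b\le6K$. We also have $\|\xi_q\|_\infty^2\le CK^2L_q/q$, where $L_q/q$ is read as $0$ if $q=\infty$.

Apply the first bound in (5) to $\psi$ and the second to $\xi_q$. The first three terms above then have total absolute value at most
$$\tfrac1{16}G(\pi)+\tfrac12B(\pi)+C'K^2\big(\langle\mu_\pi,w\rangle+L_q/q\big),$$
where $C'$ does not depend on $c_1$ or $c_2$. Take $c_1\ge8C'$. Then $C'K^2w\le b/2$ where $N(x)<q$, while $w=4SL_q/q$ elsewhere. The last display is therefore at most
$$\tfrac1{16}G(\pi)+B(\pi)+c_1SK^2L_q/q .$$

If $q\le n^*$, Lemma 4.6 bounds the fourth term. If $q>n^*$, then $\|\xi_q\|_\infty+c_1SK^2L_q/q\le\theta\epsilon$ by the definition of $n^*$. ∎

**Regret in one episode.** We discard the part of the perturbation that is small compared with the gaps, in the manner of Simchowitz and Jamieson (2019). Let $\omega(x)=\delta$ in the capped mode, and $\omega(x)=\epsilon V(x)/H$ in the uncapped mode. In both cases $\omega\ge\epsilon$. Define
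$$f(x,n)=(\bar b(x,n)-\theta\omega(x))_+,\qquad f_k(x)=f(x,N_k(x))+\theta\delta I_k(x).$$
Here $I_k(x)=1$ if the mode is capped, $x$ is optimal and $N_k(x)<q_k$. Otherwise $I_k(x)=0$. In both modes,
$$b_k\le\theta\Delta+\theta\epsilon V/H+f_k .$$
With $F(\pi)=\langle\mu_\pi,f_k\rangle$, this gives $B(\pi)\le\theta G(\pi)+5\theta\epsilon+F(\pi)$.

Let $\pi_Z$ be the policy chosen for the draw $Z$, and let $\bar F=\mathbb E_ZF(\pi_Z)$. Apply Lemma 4.7 to both sides of $\tilde\lambda_Z(\pi_Z)\ge\tilde\lambda_Z(\pi^*)$, and insert the bound on $B(\pi_Z)$. We obtain
$$\tfrac14G(\pi_Z)+(Z-1)B(\pi^*)\le4F(\pi_Z)+22\theta\epsilon+2e(q_k).\tag{6}$$

As in Russo (2019), the optimistic draws control the others. Averaging (6) over $Z\in[2,3]$, an event of probability $1/6$, yields $B(\pi^*)\le24\bar F+22\theta\epsilon+2e(q_k)$. Substituting this back into (6) gives, for every $Z$,
$$\tfrac14G(\pi_Z)\le4F(\pi_Z)+96\bar F+110\theta\epsilon+10e(q_k).$$
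Either $G(\pi_Z)=0$, or $G(\pi_Z)\ge\epsilon$ and so $110\theta\epsilon\le G(\pi_Z)/8$. Hence
$$\mathbb E_ZG(\pi_Z)\le800\,(\bar F+e(q_k)).$$

Let $X_k$ and $Y_k$ be the sums of $\Delta(x_t)$ and of $f_k(x_t)$ over episode $k$, with $Y_k=0$ during the warm-up. Let $\mathbb E_k$ be the expectation given the history before episode $k$. Since $\ell\ge2T_M$, Lemma 4.3(a) shows that the expected counts in an episode under $\pi$ lie between $\ell\mu_\pi/2$ and $3\ell\mu_\pi/2$. Therefore, after the warm-up,
$$\mathbb E_kX_k\le2400\,\mathbb E_kY_k+1200\,\ell\,e(q_k).\tag{7}$$
During the warm-up, telescoping gives $\mathbb E_kX_k\le\ell+H\le2\ell$. On $E_2$, the warm-up lasts at most $24AT_Mn_0+\ell$ steps.

Let $E_4$ be the event that, for every initial segment of episodes,
$$\sum X_k\le2\sum\mathbb E_kX_k+\ell H\log\tfrac8\rho,\qquad \sum\mathbb E_kY_k\le2\sum Y_k+4\ell H\log\tfrac8\rho .$$
Fix a finite initial segment, and let $R$ be its regret. Combining $E_4$ with (7) gives
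$$R\le9600\sum_kY_k+2400\sum_k\ell\,e(q_k)+CSA\tau K^2L,\tag{8}$$
where the sums run over the episodes after the warm-up.

**Regret due to the cap.** In the uncapped mode, $e(q_k)=0$. In the capped mode, some state has fewer than $2q_k+2$ visits before episode $k$, so $E_2$ gives $(k-1)\ell\le96T_Mq_k$. Only episodes with $k-1\le48n^*$ can have $q_k\le n^*$. Summing the harmonic series yields
$$\sum_k\ell\,e(q_k)\le CT_M(\kappa^2\iota/\epsilon+SK^2)\,\iota L.\tag{9}$$

**Regret due to perturbed pairs.** The function $f(x,\cdot)$ is nonincreasing, is at most $1$, and vanishes from $n^*$ on. By AM–GM,
$$f(x,n)\le C\big(V(x)/\omega(x)+SK^2\big)L_n/n .$$
A count grows by at most $\ell$ within an episode. The terms $f(x_t,N_k(x_t))$ therefore contribute to $\sum_kY_k$ at most
$$\sum_x\Big(\ell+\sum_{n\ge n_0}f(x,n)\Big)\le SA\ell+C\Big(\sum_x\frac{V(x)}{\omega(x)}+S^2AK^2\Big)\iota L.\tag{10}$$
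In the uncapped mode, $\sum_xV(x)/\omega(x)=SAH/\epsilon$. In the capped mode, this sum is bounded by (3).

It remains to count the terms $\theta\delta I_k(x_t)$. Fix a state $s$, and let $k$ be the last episode of the segment with $I_k(x_s^*)=1$, if there is one. Then $N_k(x_s^*)<N_k(s)/2$. So, up to the end of episode $k$, the number of plays of $x_s^*$ is at most $\ell$ plus the number of suboptimal plays at $s$. Each suboptimal play adds at least $\delta$ to $R$. These terms thus contribute at most
$$\theta R+S\ell H.\tag{11}$$

Insert (9)–(11) into (8). Since $9600\theta<1/2$, the multiple of $R$ can be moved to the left side. Using $S\le T_M\le\tau$ and $H\le2K$, we obtain the bound (1) for $R$. The segment was arbitrary and $R_T$ is nondecreasing, so (1) follows.

**Probability of failure.** For $E_1$, apply (4) with $\zeta=\pm2\sqrt{nL_n/V(x)}$, which is admissible for $n\ge n_0$. The first inequality in $E_1$ then fails with probability at most $2e^{-4L_n}$. The sum in the second inequality is at most the Kullback–Leibler divergence of the empirical law from the true law. That divergence exceeds $u$ with probability at most $(n+1)^Se^{-nu}$ (Cover and Thomas, 2006, Theorem 11.2.1). For $u=4SL_n/n$, this is at most $e^{-4L_n}$. Summing over $x$ and $n$ gives $\mathbb P(E_1^c)\le\rho/8$.

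For $E_2$, fix a state $y$. Every policy reaches $y$, so the largest expected passage time over all history-dependent strategies is attained by a stationary deterministic policy (Bertsekas and Tsitsiklis, 1991). It is therefore at most $T_M$. By Markov's inequality, each block of $\lceil2T_M\rceil+1\le3T_M$ steps visits $y$ with conditional probability at least $1/2$. By the Azuma–Hoeffding inequality, $8n$ blocks contain fewer than $n$ visits with probability at most $e^{-2n}$. Summing over $y$ and $n\ge n_0$ gives $\mathbb P(E_2^c)\le\rho/8$.

For $E_4$, note that $0\le X_k\le\ell H$ and $0\le Y_k\le2\ell H$ always. On $[0,1]$ we have $e^u\le1+2u$ and $e^{-u}\le1-u/2$. Hence
$$\exp\sum_k\frac{X_k-2\mathbb E_kX_k}{\ell H}\qquad\text{and}\qquad\exp\sum_k\frac{\mathbb E_kY_k/2-Y_k}{2\ell H}$$
are supermartingales, and Ville's inequality gives $\mathbb P(E_4^c)\le\rho/4$. Together with Lemma 4.6, the total failure probability is below $\rho$. This proves Theorem 4.1. ∎

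### 4.2 Proof of Theorem 4.2

We hide one slightly better action among many risky ones, as in Jaksch et al. (2010). The size of the risk is chosen to respect both $\tau$ and $\kappa$.

**The MDPs.** Put
$$n=\lfloor\min\{S,\sqrt\tau\}/3\rfloor,\qquad1/p=\min\{\tau/30,\ n\kappa/10\},\qquad\eta=6\epsilon .$$
Then $n\ge1$, $np\le1$ and $\eta\le1/16$. There are $n$ *hub* states. The remaining states form a *good pool* and a *bad pool*, each of size at least $n$. Whenever the process moves to one of these three groups, or stays in it, it lands on a fresh uniform state of that group.

- In a pool, every action moves to the hubs with probability $p$, and otherwise stays. Action 1 pays $3/4$ in the good pool and $1/4$ in the bad pool. The other actions pay $0$.
- At a hub, every action pays $1/2$. Action 1 leaves the hubs with probability $p$, and then enters either pool with equal probability.
- Every other hub action is *risky*. It leaves with probability $np$, and then enters the good pool with probability $1/2-\eta$.

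This defines $M_0$. For a risky pair $x$, the MDP $M_x$ replaces $1/2-\eta$ by $1/2+\eta$ at $x$ only.

**Hitting times.** Consider a policy that is risky at $j$ hubs. Its average exit probability from the hubs is $pJ$, where $J=1+j-j/n\in[1,n]$. A cycle through the hubs and one pool has mean length $1/(pJ)+1/p\le2/p$, and it enters a given pool with probability at least $1/4$. Each hub has stationary probability $1/(n(1+J))$, and each pool has total probability at least $1/8$. Hence
$$n\le1/d_\pi(y)\le\max\{2n^2,8S\}\quad\text{for every }y.$$

From any state, a fresh draw in the group of $y$ occurs within mean time $10/p$. Successive draws in a group are independent and uniform, and they are renewal times. So $y$ is drawn within a further mean time of at most $1/d_\pi(y)$. It follows that
$$T_M\le\frac{10}p+\max\{2n^2,8S\}\le\tau,\qquad\kappa_M\le\frac5{np}+\frac12\le\kappa .$$

**Gaps.** Let $\beta$ be the sum of the biases $\pm\eta$ of the risky pairs that a policy uses. If the policy plays action 1 in the pools, the renewal-reward formula gives
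$$\lambda(\pi)=\frac12+\frac{\beta}{2(2+j-j/n)} .$$
In $M_0$, the best policy has $j=0$, and every policy with $j\ge1$ loses at least $\eta/6=\epsilon$. In $M_x$, the policy whose only risky pair is $x$ earns at least $1/2+\epsilon$, and every other choice at the hubs has $\beta\le0$. A different action at a pool state leaves the transitions unchanged and loses at least $1/(32S)\ge\epsilon$. All these MDPs therefore belong to the class.

In $M_0$, we may take $h^*$ equal to $0$ on the hubs and $\pm1/(4p)$ on the pools. Every risky pair thus has $\Delta=n\eta/2$.

**Change of measure.** We may assume $B<\infty$. Let $N=\lfloor\log(1/\rho)/(40np\eta^2)\rfloor$, and let $F_x$ be the event that $x$ is played at most $N$ times in total. Every state is almost surely visited infinitely often. In $M_x$, the event $F_x$ therefore forces infinite regret, so $\mathbb P_x(F_x)\le\rho$.

The event $F_x$ depends on the sample sequence of $x$ only through its first $N$ elements. The divergence between $M_0$ and $M_x$ for one such element is
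$$2np\eta\log\frac{1+2\eta}{1-2\eta}\le10np\eta^2 .$$
Data processing gives $\mathbb P_0(F_x)\log(1/\rho)\le10np\eta^2N+\log2$, and hence $\mathbb P_0(F_x)\le1/2$.

Write $R_\infty=\sup_TR_T$. For each of the $n(A-1)$ risky pairs, $\mathbb P_0(F_x^c,\ R_\infty\le B)\ge1/3$. Therefore
$$B\ge\mathbb E_0\big[R_\infty\mathbb 1\{R_\infty\le B\}\big]\ge n(A-1)\cdot\frac{n\eta}2\cdot\frac{N+1}3\ge\frac{(A-1)\,n\log(1/\rho)}{1440\,p\,\epsilon}.$$
Finally, $n/p\ge c\min\{n\tau,n^2\kappa\}$ and $n\ge\min\{S,\sqrt\tau\}/6$. This proves the theorem. ∎

## 5 Discussion and open problems

At a fixed confidence level, one perturbation per episode is enough for bounded total regret. Such bounds are known for bandits (Abbasi-Yadkori et al., 2011), and as in that work our perturbation sizes depend on sample counts rather than on time. There is no conflict with logarithmic lower bounds on expected regret, because the regret may be large on the failure event.

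The removal of the factor $S$ comes from (3), the cap and Lemma 4.6. In episodic MDPs, Simchowitz and Jamieson (2019) showed that optimistic algorithms pay an extra cost for optimal pairs, and Xu, Ma and Du (2021) avoided this cost by a different method.

Three questions remain. First, the leading terms of our bounds need not match when $\tau<S^2$ and $\kappa\gg\min\{A,\sqrt\tau\}$. In particular, we do not know whether the term $T_M\kappa_M^2$ is necessary. Second, we have not optimized the additive term $SA\tau K^2$ or the logarithms, so our optimality claims concern the coefficient of $1/\epsilon_M$. Third, we attain the better of the two modes only when given bounds on both $T_M$ and $\kappa_M$, and an adaptive choice would be preferable.

## A Proof of Lemma 4.3

Let $P_\pi$ be the transition matrix of $\pi$. First-step analysis and the return time formula give
$$1+P_\pi m_\pi(\cdot,y)-m_\pi(\cdot,y)=\mathbb 1_y/d_\pi(y).\tag{12}$$
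Summing (12) along a trajectory and taking expectations proves (a).

Evaluating (12) at $y$ gives $1/d_\pi(y)\le2\max_zm_\pi(z,y)$, so $\kappa\ge1/4$. Since $d_\pi\ge1/T_M$, we have $S\le T_M$. These two facts imply $K\ge1$.

Fix $y$, and let $\bar m=\max_zm_{\pi^*}(z,y)\ge1$. The difference $h^*(z)-h^*(y)$ is the expected sum of $r-\lambda^*$ under $\pi^*$, started at $z$, until $y$ is reached. It therefore lies in $[-\lambda^*\bar m,(1-\lambda^*)\bar m]$, and so $H\le2\bar m\le2T_M$.

Let $\pi$ agree with $\pi^*$ outside $y$. Passage times to $y$ do not depend on the action at $y$, so
$$d_\pi(y)\le2\kappa/\bar m\le4\kappa/H.$$
Taking $\pi=\pi^*$ and summing over $y$ gives $H\le4S\kappa$, and hence $H\le2K$. Taking $\pi(y)=a\ne\pi^*(y)$ gives $\epsilon\le G(\pi)=d_\pi(y)\Delta(y,a)$. This proves (b).

For (c) we use a total variance argument in the style of Azar et al. (2013). Let $\varphi=\max h^*-h^*\in[0,H]$. The optimality equation gives $P\varphi(s,a)\ge(\varphi(s)-1)_+$, so $(P\varphi(s,a))^2\ge\varphi(s)^2-2H$. Thus
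$$V(s,a)\le5H+2\big(P(\varphi^2)(s,a)-\varphi(s)^2\big).\tag{13}$$
Averaging under $\mu_\pi$ gives $\langle\mu_\pi,V\rangle\le5H$. Applying this to the $A$ constant policies, and using $d_\pi\ge1/T_M$, bounds $\sum_xV(x)$. ∎

## B Proof of Lemma 4.4

Identify each state $y$ with the pair $(y,\pi(y))$, and write $\mu=\mu_\pi$ and $\bar\psi=\langle\mu,\psi\rangle$. By Definition 2.1, for every $z$,
$$\sum_yd_\pi(y)m_\pi(z,y)\le\min\{T_M,2S\kappa\}\le K.\tag{14}$$
The function $g(z)=-\sum_yd_\pi(y)m_\pi(z,y)\psi(y)$ therefore takes values in $[-K,0]$. By (12), $g-Pg=\psi-\bar\psi$. Stationarity of $\hat\mu$ then gives
$$|\langle\hat\mu,\psi\rangle-\bar\psi|\le Q:=\langle\hat\mu,|(\hat P-P)g|\rangle .$$

Use the identity $\hat p-p=2\sqrt{\hat p}(\sqrt{\hat p}-\sqrt p)-(\sqrt{\hat p}-\sqrt p)^2$, with $g$ centered at $\hat Pg(x)$. The Cauchy–Schwarz inequality gives
$$|(\hat P-P)g(x)|\le2\sqrt{w(x)\operatorname{Var}_{\hat P,x}g}+Kw(x).$$
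By stationarity again,
$$\langle\hat\mu,\operatorname{Var}_{\hat P}g\rangle=\langle\hat\mu,g^2-(\hat Pg)^2\rangle\le2K\langle\hat\mu,|g-\hat Pg|\rangle\le4K(\bar\psi+Q).$$
With $\hat u=K\langle\hat\mu,w\rangle$, these two bounds yield $Q\le4\sqrt{\hat u(\bar\psi+Q)}+\hat u$. Since $4\sqrt{\hat uQ}\le Q/2+8\hat u$, we obtain
$$|\langle\hat\mu,\psi\rangle-\bar\psi|\le8\sqrt{\hat u\bar\psi}+18\hat u.\tag{15}$$

Apply (15) to $\psi=1000Kw$. This gives $\hat u\le u+8\sqrt{u\hat u/1000}+18\hat u/1000$, and so $\hat u\le2u$. Substituting this into (15) proves the lemma. ∎

## C Proof of Lemma 4.5

Put $g=h_0-h^*$ and $\gamma=\sqrt{SL_{n_0}/n_0}$, so that $\gamma K\le c_2^{-1/2}$. The function $h_0$ solves the optimality equation for the true transitions $P$ and the rewards $r+\psi$, where $\psi=\xi_{n_0}+(\hat P_0-P)g$. On $E_1$, each row of $\hat P_0-P$ has $\ell_1$ norm at most $4\gamma$. Since $V\ge H$,
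$$|\psi|\le4\gamma V/\sqrt H+2\gamma\operatorname{sp}(g).\tag{16}$$

Let $g_\pi$ be the bias of $\pi$ for transitions $P$ and rewards $\psi$. Consider the rewards $r+v\psi$ for $v\in[0,1]$. Average rewards are affine in $v$, so $[0,1]$ splits into finitely many closed intervals, on each of which one policy $\pi$ is optimal. By irreducibility, the bias of this policy solves the optimality equation there. Up to constants, the solution thus moves with velocity $g_\pi$ on that interval. Consequently
$$\operatorname{sp}(g)\le\max_\pi\operatorname{sp}(g_\pi).$$

Draw $y\sim d_\pi$, and run $\pi$ from $z$ until it reaches $y$. The expected sum of $\psi-\langle\mu_\pi,\psi\rangle$ along the way is $g_\pi(z)-\langle d_\pi,g_\pi\rangle$. By (14), the expected duration is at most $K$. By (13), the expected sum of $V$ is at most $5HK+2H^2\le9HK$. Combining these facts with (16) gives
$$\operatorname{sp}(g)\le112\gamma K\sqrt H+8\gamma K\operatorname{sp}(g).$$
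For large $c_2$, this implies $\operatorname{sp}(g)\le\sqrt H/2$, which proves the claim about $\hat H$.

The standard deviation of $h$ under a law $p$ is $\min_v\|\sqrt p\,(h-v)\|_2$. Replacing $P$ by $\hat P_0$ therefore changes the standard deviation of $h^*$ by at most $2\gamma H\le1$. Replacing $h^*$ by $h_0$ changes it by at most $\sqrt H/2$. Thus
$$\Big|\sqrt{\operatorname{Var}_{\hat P_0,x}h_0}-\sqrt{\operatorname{Var}_{P,x}h^*}\Big|\le2\sqrt H .$$
It follows that $V\le34\sigma^2$ and $\sigma^2\le10V$. ∎

## D Proof of Lemma 4.6

**Suboptimal pairs.** On $E_1$, each suboptimal pair satisfies
$$|\xi_q(x)|\le\frac{\Delta(x)}8+\frac{32V(x)L_q}{q\delta}.$$
By Lemma 4.3, these pairs contribute at most $G(\pi)/8+640\kappa L_q/(\epsilon q)$ to $|\langle\mu_\pi,\xi_q\rangle|$.

**Errors along a path of $\pi^*$.** The errors at optimal pairs are independent across states. Their sum along a path is a random walk in random scenery (Kesten and Spitzer, 1979), whose size is governed by how often the path revisits a state. Put
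$$J=\lceil H\rceil,\quad\delta'=\frac{\theta\epsilon H}{4\kappa},\quad\Lambda=\lceil20\kappa\rceil\Big\lceil\log_2\frac{2SJH}{\delta'}\Big\rceil,\quad\zeta=\frac{10L_q}{\delta'},\quad\eta=\frac{\zeta\Lambda}q .$$
By Lemma 4.3(b), $\delta'\le\theta\delta$ and $\delta'/J\le\theta\epsilon$. Since $\kappa\le T_M$, we have $\Lambda\le C\kappa\iota$, and so
$$\eta H\le C\kappa^2\iota L/(\epsilon q).\tag{17}$$
If $\eta H>1$, the lemma for this $q$ follows from (17) and $\|\xi_q\|_\infty\le1$. So assume $\eta H\le1$.

Let $(y_0,\dots,y_{J-1})$ be an auxiliary path of $\pi^*$ in $M$, started at $z$ and independent of all samples. By Lemma 4.3, the expected number of visits to any given state is at most $4\kappa J/H+2\kappa\le10\kappa$, whatever $z$ is. Markov's inequality and the strong Markov property show that a given state is visited at least $i\lceil20\kappa\rceil$ times with probability at most $2^{-i}$. Call the path *regular* if no state is visited more than $\Lambda$ times. It is irregular with probability at most $\delta'/(2JH)$.

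Fix a sign, and define
$$v(y)=\pm\xi_q(x_y^*)-\eta V(x_y^*),\qquad W=\max_{0\le j\le J}\sum_{i<j}v(y_i)\in[0,JH].$$
Fix a regular path and a length $j$, and let $\nu(y)\le\Lambda$ be the number of visits to $y$ before time $j$. Since $\zeta\Lambda\le q/H$, independence and (4) give
$$\mathbb E_\xi\exp\Big(\zeta\sum_{i<j}v(y_i)\Big)\le\prod_y\exp\Big(\zeta\,\nu(y)V(x_y^*)\Big(\frac{\zeta\nu(y)}q-\eta\Big)\Big)\le1 .$$
Summing over $j$ and applying Jensen's inequality to the average over paths yields
$$\mathbb E_\xi\exp\big(\zeta\,\mathbb E_z[W\mathbb 1\{\text{regular}\}\mid\xi]\big)\le J+1\le e^{L_q}.$$

By Markov's inequality, the inner expectation is at most $5L_q/\zeta=\delta'/2$, except with probability $e^{-4L_q}$. Irregular paths add at most $\delta'/2$. Let $E_3$ be the event that
$$\mathbb E_z[W\mid\xi]\le\delta'\tag{18}$$
for all $z$, both signs, and all values of $q$ under consideration. Its complement has probability at most $2S\sum_qe^{-4L_q}\le\rho/8$.

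**From paths to policies.** Fix samples for which (18) holds, so that $v$ is a fixed function. Run an arbitrary policy $\pi$ for $t$ steps from its stationary law. Group the steps that use optimal pairs into consecutive stretches. A stretch ends when the next pair is suboptimal, when it has length $J$, or when time $t$ is reached. If $N$ steps use suboptimal pairs, there are at most $1+N+t/J$ stretches. Moreover, $\mathbb EN\le tG(\pi)/\delta$.

Each stretch starts at a stopping time and is a stopped path of $\pi^*$ of length at most $J$. By (18), its sum of $v$ has conditional expectation at most $\delta'$. Taking expectations, dividing by $t$ and letting $t\to\infty$, we obtain
$$\sum_y\mu_\pi(x_y^*)v(y)\le\delta'\Big(\frac{G(\pi)}\delta+\frac1J\Big)\le\theta G(\pi)+\theta\epsilon .$$
This holds for both signs. Since $\langle\mu_\pi,V\rangle\le5H$,
$$\Big|\sum_y\mu_\pi(x_y^*)\xi_q(x_y^*)\Big|\le\theta G(\pi)+\theta\epsilon+5\eta H .$$
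Adding the contribution of the suboptimal pairs, and using (17) and $\kappa\ge1/4$, proves the lemma. ∎
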